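# The Limits of Certifying Global Optimality in Wasserstein Distributionally Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the benign behavior of Wasserstein distributionally robust linear classification can be verified from a training set. For $d^p$ Gaussian samples in dimension $d$, where $k<p<k+1$, we identify a threshold $V_k$, defined by one-dimensional moment problems. A spectral algorithm certifies any lower bound on the optimal worst-case error that is below $V_k$, while low-degree polynomials and statistical query algorithms fail above $V_k$. On separable data with a small Wasserstein radius $\epsilon$, the optimum has order $\epsilon^{1/2}$, but $V_1$ has order $\epsilon^{3/4}$. The obstruction is a distribution that looks Gaussian to these algorithms, on which the Gaussian solution is a local minimizer worse than the global one by a factor of order $\epsilon^{-1/4}$. When labels are flipped with probability $\eta$, the threshold reaches the optimum only at $k=\Theta((1-2\eta)^{-2})$. For flip rates near $1/2$, we obtain hardness for all polynomial-time algorithms under a worst-case lattice assumption.

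## 1 Introduction

Many nonconvex problems in data analysis are solved in practice by descent methods. The usual justification has two parts. One is a theorem that excludes spurious local minimizers under an idealized data distribution. The other is an experiment in which runs from many starting points reach the same solution. Neither proves that the solution found on a given training set is globally optimal.

Distributionally robust classification is a case in point. Ho-Nguyen and Wright [14] showed that minimizing the worst-case error of a linear classifier over a Wasserstein ball amounts to minimizing a regularized ramp loss. For spherically symmetric features labelled by a hyperplane, they proved that the population objective, with the regularizer squared, has just one stationary point. They also reported agreement among restarts once the sample size $n$ is roughly proportional to the dimension $d$, and argued informally that the solution survives random label flips.

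In this paper, we determine how far these conclusions can be strengthened in two directions. The first is to assume only that the features look spherically symmetric to an efficient algorithm. The second is to replace agreement among restarts by a certificate. The same sequence of moment problems governs both, and it shows that neither is possible at sample sizes close to $d$ for broad classes of algorithms.

### 1.1 Problem description

Let $P$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. Let $d_W$ be the 1-Wasserstein distance in which features move at Euclidean cost and labels cannot change. We fix a radius $0<\epsilon\le 1/3$. By [3, Theorem 1], the worst-case error of a continuous classifier $f:\mathbb R^d\to\mathbb R$ is

$$
R_P(f):=\sup_{Q:\,d_W(P,Q)\le\epsilon}Q[yf(x)\le0]=\inf_{t>0}\Big\{\epsilon t+\mathbb E_P\big(1-t\operatorname{dist}_f(x,y)\big)_+\Big\},\tag{1}
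$$

where $\operatorname{dist}_f(x,y)=\inf\{\|x-x'\|:yf(x')\le0\}$. As in [14, Section 5], we optimize over linear classifiers without an intercept. Minimizing (1) over this class gives

$$
V(P):=\min_{w\in\mathbb R^d}F_P(w),\qquad F_P(w):=\epsilon\|w\|+\mathbb E_P L_R(yw^\top x),\tag{2}
$$

where $L_R(m)=\min\{1,(1-m)_+\}$ is the ramp loss. Since $F_P(0)=1$, only vectors with $\|w\|\le1/\epsilon$ matter.

All our distributions, including the hard ones, use the following labelling rule. We write $x=(x_1,\bar x)$ with $\bar x\in\mathbb R^N$ and $N=d-1$, and we set $\operatorname{sign}(0)=1$.

**Assumption 1.1.** The labelling hyperplane is $w^*=(1,0,\dots,0)$, and $y=\zeta\operatorname{sign}(x_1)$. The sign $\zeta$ is independent of $x$ and equals $-1$ with probability $\eta\in[0,1/2)$. We put $\beta=1-2\eta$.

Let $G$ be the distribution of this form with $x\sim N(0,I)$, and let $P_n$ denote the empirical distribution of a training set. When the data come from $G$ and $n\gg d\log d$, uniform convergence shows that a multiple of $w^*$ solves (2) for $P_n$ up to $o(1)$. The difficulty lies in proving, for the training set at hand, that nothing does better.

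**Definition 1.1.** An algorithm *certifies the bound* $\underline V$ from $n$ samples if the following hold as $d\to\infty$.

1. It accepts a sample from $G$ with probability $1-o(1)$.
2. Uniformly over all choices of $n$ feature vectors, labelled independently as in Assumption 1.1, the probability that it accepts while $V(P_n)<\underline V$ is $o(1)$.

The algorithm is told $w^*$, $\eta$ and $\epsilon$. Our lower bounds therefore apply also to algorithms that know less, or that must be sound for arbitrary labels.

Throughout, $\gamma$ is the standard normal law and $\varphi$ is its density. The polynomials $h_0,h_1,\dots$ are the orthonormal Hermite polynomials for $\gamma$. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and absolute.

### 1.2 Contributions and outline

We define numbers $V_1\le V_2\le\cdots\le V_\infty:=V(G)$ and show that $V_k$ is the threshold for certification from $n=d^p$ samples when $k<p<k+1$. In Section 2 we estimate these numbers, with the following results for $\epsilon\le\beta^2$.

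| Sample size $d^p$ | Threshold minus $\eta$ |
|---|---|
| $1<p<2$ | about $1.60\,\beta^{1/4}\epsilon^{3/4}$ as $\epsilon\to0$ |
| $k<p<k+1$, $k\ge2$ | $\asymp\sqrt{\epsilon\min\{1,\beta\sqrt k\}}$ |
| $p>C/\beta^2$ | exactly $V_\infty-\eta\asymp\sqrt\epsilon$ |

Thus the sample exponent needed to certify near-optimality has order $\beta^{-2}$. On separable data with small $\epsilon$, we also show that $V_2<V_\infty$, so the exponent is at least $3$.

In Section 3, we give a polynomial-time algorithm that certifies $V_k-\delta$ from $d^k\log^2d$ samples, for any fixed $\delta>0$.

In Section 4, we construct distributions whose optimal value is at most $V_k+\delta$, and for which the Gaussian solution remains a strict local minimizer. When $p<k+1$, low-degree polynomials and statistical query algorithms cannot tell them from $G$. Statistical query algorithms also cannot find a classifier, linear or not, with worst-case error below $\eta+c\sqrt\epsilon$. These lower bounds are unconditional, but they concern only these two models of computation.

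In Section 5, we give a conditional lower bound against all polynomial-time algorithms when $\beta$ is polynomially small.

### 1.3 Related work

Besides [14], stationary points of ramp-type losses are studied by Diakonikolas et al. [10], with the nominal error as the goal. Wang, Díaz and Jiang [22] show for robust phase retrieval that a benign nonsmooth population objective can acquire spurious minimizers through sampling. In our examples the spurious minimizer is already present in the population objective, and it is the global minimizer that is hidden.

The closest work is on testable learning, introduced by Rubinfeld and Vasilyan [20] and connected to moment duality by Gollakota, Klivans and Kothari [12]. Our algorithm checks moments within slabs parallel to $w^*{}^\top x=0$, an idea from Gollakota et al. [13] and Goel et al. [11]. Diakonikolas, Iakovidis, Kane and Liu [8] certify optimal nominal error under Massart noise with dimension dependence $d^{\tilde O(\beta^{-2})}$ for homogeneous halfspaces, and prove a statistical query lower bound of $d^{\tilde\Omega(\beta^{-2})}$. Those lower bounds concern the possibility that another hyperplane is more accurate. Under Assumption 1.1 that possibility is excluded, since $w^*$ is known and Bayes optimal. The hardness we find is due to robustness alone, and it is present without any label noise. We also obtain the exact threshold value at each noninteger sample exponent.

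Bubeck et al. [6] gave a statistical query separation between standard and robust learning, in which the robust classifier is nonlinear. Ours is a hyperplane. We borrow their use of two consecutive Gauss–Hermite rules.

Our other tools also have established sources. Hiding a moment-matching law along a random direction is due to Diakonikolas, Kane and Stewart [9], and the calculations in Section 4.2 follow the methods of [4, 16, 19]. Deducing hardness of certification from a planted model follows Bandeira, Kunisky and Wein [2]. A related barrier at $d^2$ samples, for certifying that a subspace is well spread, appears in [7]. The Christoffel function, which we use in Lemma 2.6, also figures in Li's work on robust halfspace learning [17].

## 2 A Hierarchy of Moment Problems

In this section, we define the numbers $V_k$ and compare them with the Gaussian optimum.

### 2.1 Definitions and duality

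Let $\Lambda(m)=(1-|m|)_+$, and let $\operatorname{clip}(m)$ be the projection of $m$ onto $[-1,1]$. Averaging the ramp loss over the flip gives

$$
\begin{aligned}
\ell(m)&:=(1-\eta)L_R(m)+\eta L_R(-m)\\
&=\eta+\beta L_R(m)+\eta\Lambda(m)\\
&=\tfrac12+\tfrac12\Lambda(m)-\tfrac\beta2\operatorname{clip}(m).
\end{aligned}\tag{3}
$$

This function takes values in $[\eta,1]$. Its derivative is $\eta$ on $(-1,0)$, is $-(1-\eta)$ on $(0,1)$, and vanishes outside $[-1,1]$.

Write $w=(a,s\bar w)$ with $s\ge0$ and $\|\bar w\|=1$. We use polar coordinates $a=r\cos\theta$ and $s=r\sin\theta$, with $\theta\in[0,\pi]$. Put

$$T=|x_1|,\qquad z=\operatorname{sign}(x_1)\bar x,\qquad U=\bar w^\top z.$$

Under Assumption 1.1,

$$F_P(w)=\epsilon r+\mathbb E_P\,\ell(aT+sU).\tag{4}$$

Under $G$, the variable $T$ is half-normal, and $z$ is standard normal and independent of $(x_1,y)$. We write $\Psi_\infty(a,s)$ for the expectation in (4) under $G$. The relaxation retains only finitely many conditional moments of $U$.

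**Definition 2.1.** For $k\ge1$, let $\mathcal M_k$ be the set of laws on $\mathbb R$ whose moments through order $2k$ equal those of $\gamma$. With $T$ half-normal, define

$$
\psi_k(m,s)=\inf_{\mu\in\mathcal M_k}\int\ell(m+su)\,d\mu(u),\qquad \Psi_k(a,s)=\mathbb E\,\psi_k(aT,s),
$$

$$
V_k=\min_{a\in\mathbb R,\ s\ge0}\{\epsilon r+\Psi_k(a,s)\}.
$$

The function $\psi_k$ is 1-Lipschitz in each argument, because $\ell$ is 1-Lipschitz and $\int|u|\,d\mu\le1$. In particular, the minimum is attained. We first record the facts we need about $G$.

**Lemma 2.1.** *We have $\Psi_\infty(r,0)-\eta=(1-\eta)\mathbb E(1-rT)_+\asymp\min\{1,1/r\}$, and*

$$\Psi_\infty(a,s)-\Psi_\infty(r,0)\ge c\beta\,\theta\min\{1,r\theta\}.\tag{5}$$

*The function $F_G$ has a unique global minimizer $\alpha w^*$, with $\alpha>0$, and $V_\infty-\eta\asymp\sqrt\epsilon$. As $\epsilon\to0$,*

$$\alpha\sim\sqrt{(1-\eta)\varphi(0)/\epsilon},\qquad V_\infty-\eta\sim2\sqrt{(1-\eta)\varphi(0)\epsilon}.$$

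*Proof.* The first claim follows from (3). Under $G$, the variable $|aT+sU|=|w^\top x|$ has the law of $rT$. Also, $\ell(m)-\ell(|m|)=\beta\min\{1,|m|\}\mathbf 1(m<0)$. The left side of (5) therefore equals

$$
\beta\,\mathbb E\big[\min\{1,|w^\top x|\}\mathbf 1(x_1w^\top x<0)\big]=\frac\beta\pi\int_0^\theta\mathbb E\min\{1,rR\sin\phi\}\,d\phi,
$$

where $R$ is the norm of a planar standard normal vector. Restricting to $R\ge1$ and $\phi\in[\theta/4,\theta/2]$ proves (5).

Hence every minimizer lies on the ray through $w^*$. Along this ray, the derivative of $F_G$ is

$$\epsilon-2(1-\eta)\varphi(0)\big(1-e^{-1/(2r^2)}\big).$$

It is strictly increasing, negative near $0$ because $\epsilon\le1/3<\varphi(0)$, and positive for large $r$. Its zero is $\alpha$. The remaining estimates follow from the first claim and from $\mathbb E(1-rT)_+\sim\varphi(0)/r$ as $r\to\infty$. ∎

The next lemma is a version of classical moment duality [15]. It supplies both the certificates and the hard distributions.

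**Lemma 2.2.** *Fix $k$, $m$ and $s$.*

*(a) There is a polynomial $q$ of degree at most $2k$ with $q(u)\le\ell(m+su)$ for all $u$ and $\int q\,d\gamma=\psi_k(m,s)$.*

*(b) The infimum defining $\psi_k(m,s)$ is unchanged if $\mu$ must have a bounded density with respect to $\gamma$ and match its moments through order $2k+1$.*

*Proof.* Put $f(u)=\ell(m+su)$. Let $\mathcal B$ be the convex set of laws with bounded density with respect to $\gamma$, and let $\mathsf m(\mu)\in\mathbb R^{2k+1}$ list the moments of orders $1,\dots,2k+1$. A continuous function with nonnegative integral under every law in $\mathcal B$ is nonnegative, as one sees by conditioning $\gamma$ on small intervals.

The point $\mathsf m(\gamma)$ is interior to $\mathsf m(\mathcal B)$. Otherwise a supporting hyperplane would give a nonconstant polynomial that is everywhere at least its own Gaussian mean.

The function $\xi\mapsto\inf\{\int f\,d\mu:\mu\in\mathcal B,\ \mathsf m(\mu)=\xi\}$ is finite and convex on $\mathsf m(\mathcal B)$. Let $\psi'$ be its value at $\mathsf m(\gamma)$, so that $\psi'\ge\psi_k(m,s)$. A subgradient at that point gives a polynomial $q$ of degree at most $2k+1$ such that $\int q\,d\gamma=\psi'$ and $\int(f-q)\,d\mu\ge0$ for all $\mu\in\mathcal B$.

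It follows that $q\le f\le1$. A polynomial that is bounded above cannot have odd degree, so $\deg q\le2k$. Every $\mu\in\mathcal M_k$ now satisfies $\int f\,d\mu\ge\int q\,d\mu=\psi'$. Thus $\psi'=\psi_k(m,s)$, which proves both parts. ∎

### 2.2 The first two levels

The ramp loss is bounded, so a few badly misclassified points cost little. With only two moments prescribed, such points can offset a shift that moves all the others out of the margin.

**Theorem 2.3.** *For fixed $\eta$, as $\epsilon\to0$,*

$$V_1-\eta\sim\frac43\Big(\frac{27}{2\pi}\Big)^{1/8}\beta^{1/4}\epsilon^{3/4}.$$

*Proof.* Put $g=(1-m)_+$ and $\sigma=\max\{1,s\}$. We claim that

$$\psi_1(m,s)\ge\eta+\beta\frac{g^2}{g^2+\sigma^2},\qquad\text{with equality if }s\ge1.\tag{6}$$

The inequality is trivial when $g=0$. When $g>0$, take $M=(g^2+\sigma^2)/g\ge2$. For every real $t$,

$$L_R(1-t)\ge 2t/M-t^2/M^2.$$

Substitute $t=g-sU$, take expectations, and use $\ell\ge\eta+\beta L_R$.

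For equality when $s\ge1$ and $g>0$, let $U=-s/g$ with probability $g^2/(g^2+s^2)$, and let $U=g/s$ otherwise. This law belongs to $\mathcal M_1$. The two values of $m+sU$ are $1-g-s^2/g\le-1$ and $1$, at which $\ell$ equals $\eta+\beta$ and $\eta$. When $m\ge1$, use the same family of laws with $g\downarrow0$. This proves (6).

For $a>0$, a change of variables gives

$$\frac{2\varphi(1/a)}{3a}\le\mathbb E(1-aT)_+^2\le\frac{2\varphi(0)}{3a}.$$

Also, $as^2\le2r^3/(3\sqrt3)$, with equality at $a=r/\sqrt3$. For large $r$, this choice of $a$ gives $\Psi_1-\eta\le\sqrt3\varphi(0)\beta r^{-3}$.

Conversely, if $a>\sqrt r$, then (6) gives

$$\Psi_1(a,s)-\eta\ge\frac{2\beta\varphi(r^{-1/2})}{3a(2+s^2)}\ge(1-o(1))\sqrt3\varphi(0)\beta r^{-3}\qquad(r\to\infty).$$

If $a\le\sqrt r$, the event $T\le1/(2\sqrt r)$ alone contributes at least $c\beta r^{-5/2}$. Hence

$$\min_\theta\Psi_1(r\cos\theta,r\sin\theta)-\eta\sim Kr^{-3},\qquad K=\sqrt3\varphi(0)\beta.$$

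By (6), $\Psi_1-\eta$ is bounded away from zero on bounded sets, so the optimal $r$ tends to infinity as $\epsilon\to0$. The result follows from $\min_r\{\epsilon r+Kr^{-3}\}=\frac43(3K)^{1/4}\epsilon^{3/4}$. ∎

Four moments restore the order $\sqrt\epsilon$, as Theorem 2.5 will show. They do not restore the optimal value, even on separable data.

**Proposition 2.4.** *If $\eta=0$, then $\limsup_{\epsilon\to0}V_2/V_\infty<1$.*

*Proof.* For $k=2$, the polynomial in Lemma 2.2(a) has a nonpositive coefficient of $u^4$. Thus $\psi_2(m,s)\le\int L_R(m+su)\,d\mu$ whenever $\mu$ has first three moments $0,1,0$ and fourth moment at most $3$. The following laws and their reflections qualify.

| Law | Atoms | Probabilities | $\chi_i(t):=\mathbb E(U-t)_+$ for $t\ge0$ |
|---|---|---|---|
| $\mu_1$ | $-1,\ 1$ | $\frac12,\ \frac12$ | $\frac12(1-t)_+$ |
| $\mu_2$ | $-\sqrt3,\ 0,\ \sqrt3$ | $\frac16,\ \frac23,\ \frac16$ | $\frac16(\sqrt3-t)_+$ |
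| $\mu_3$ | $-\frac43,\ \frac12,\ \frac52$ | $\frac{81}{253},\ \frac7{11},\ \frac1{23}$ | $\frac7{11}(\frac12-t)_++\frac1{23}(\frac52-t)_+$ |

Their fourth moments are $1$, $3$ and $11/4$. Take $s=1/5$, so that $|sU|\le1/2$ and at most one kink of $L_R$ is crossed. Reflecting the law when necessary, we obtain

$$
\psi_2(m,s)\le
\begin{cases}
L_R(m)-s\max_{i\le2}\chi_i(m/s),&0\le m\le1/2,\\
L_R(m)+s\min_{i\le3}\chi_i(|1-m|/s),&m>1/2.
\end{cases}
$$

Direct integration gives

$$
\int_0^{2/3}\chi_1+\int_{2/3}^{\sqrt3}\chi_2=\frac29+\frac{(\sqrt3-2/3)^2}{12}>0.316,
$$

$$
\int_0^{1/4}\chi_2+\int_{1/4}^1\chi_3+\int_1^\infty\chi_1=\frac{\sqrt3-1/8}{24}+\frac7{352}+\frac{45}{736}<0.149.
$$

Therefore $I:=\int_0^\infty\psi_2(m,s)\,dm\le\frac12-s^2(0.316-2\cdot0.149)<\frac12$. Since $\Psi_2(a,s)\le2\varphi(0)I/a$ for $a>0$, we have $V_2\le2\sqrt{2I\varphi(0)\epsilon}+\epsilon s$. Comparison with Lemma 2.1 completes the proof. ∎

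### 2.3 Higher levels

**Theorem 2.5.** *There is an absolute constant $C_0$ such that the following hold.*

*(a) If $k\ge C_0/\beta^2$, then $V_k=V_\infty$.*

*(b) If $k\ge2$ and $\epsilon\le\beta^2$, then $V_k-\eta\asymp\sqrt{\epsilon\min\{1,\beta\sqrt k\}}$.*

*In particular, when $\epsilon\le\beta^2$, the least $k$ with $V_k=V_\infty$ is $\Theta(\beta^{-2})$.*

The proof uses the following estimate on distribution functions.

**Lemma 2.6.** *For $k\ge3$ and $\mu\in\mathcal M_k$, the function $\Delta(t)=\mu((t,\infty))-\gamma((t,\infty))$ satisfies*

$$|\Delta(t)|\le\omega(t):=\frac{C}{\sqrt k\,(1+t^4)}.$$

*Proof.* The Chebyshev–Markov–Stieltjes inequality [1, Section 2.5; 18] states that $|\Delta(t)|\le1/K(t)$ for every $\mu\in\mathcal M_k$, where $K=\sum_{j=0}^kh_j^2$.

Put $\nu=k+1$ and $h=h_\nu$. The Christoffel–Darboux formula and the equation $h''=th'-\nu h$ give

$$K=h'^2-hh''=h'^2+\nu h^2-thh',\qquad K'=tK-hh'.$$

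For $0\le t\le\sqrt\nu$, the first identity implies $K\ge\sqrt\nu\,|hh'|$. Hence $(\log K)'\ge t-\nu^{-1/2}$, and $K(t)\ge K(0)e^{t^2/2-1}$. Moreover,

$$K(0)=\sum_{2i\le k}4^{-i}\binom{2i}{i}\ge c\sqrt k.$$

For $t>\sqrt\nu$, the terms with $j\le3$ already give $K(t)\ge c(1+t^6)\ge c\sqrt k(1+t^4)$. Finally, $K$ is even. ∎

*Proof of Theorem 2.5.* For (a), fix $s>0$ and let $e(m)=\int\ell(m+su)\,d\gamma(u)-\psi_k(m,s)$. Every $\mu\in\mathcal M_k$ satisfies

$$\int\ell(m+su)\,d(\mu-\gamma)(u)=s\int\ell'(m+st)\Delta(t)\,dt.\tag{7}$$

Thus $e(m)\le s\int|\ell'(m+st)|\,\omega(t)\,dt$. Since $|\ell'|\le1$ and $\int|\ell'|=1$,

$$\sup_m e(m)\le\frac{C\min\{1,s\}}{\sqrt k},\qquad\int e(m)\,dm\le\frac{Cs}{\sqrt k}.$$

The means of $\mu$ and $\gamma$ agree, so $\int\Delta=0$. We may therefore replace $\ell'(m+st)$ in (7) by $\ell'(m+st)-\ell'(m)$. As $\ell'$ has total variation $2$, this yields

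$$\int e(m)\,dm\le2s^2\int|t|\,\omega(t)\,dt\le\frac{Cs^2}{\sqrt k}.$$

Now $\Psi_\infty(a,s)-\Psi_k(a,s)=\mathbb E\,e(aT)$. For $\theta\le\pi/4$, bound this by $a^{-1}\int e$ and use $s/a\le2\theta$. For $\theta>\pi/4$, bound it by $\sup e$. Since $s\le r\theta$, both cases give

$$\Psi_\infty(a,s)-\Psi_k(a,s)\le Ck^{-1/2}\,\theta\min\{1,r\theta\}.$$

This also holds when $s=0$. By (5), for a suitable $C_0\ge3$,

$$\Psi_k(a,s)\ge\Psi_\infty(r,0)\qquad\text{for all }(a,s)\text{ whenever }k\ge C_0/\beta^2.\tag{8}$$

Part (a) follows.

For the lower bound in (b), put $\kappa=\min\{1,\beta\sqrt k\}$. We claim that

$$\Psi_k(a,s)-\eta\ge c\kappa\min\{1,1/r\}.\tag{9}$$

There are three cases.

1. If $k\ge C_0/\beta^2$, use (8) and Lemma 2.1.
2. If $C_0\le k<C_0/\beta^2$, let $\tilde\ell$ be the loss (3) for $\tilde\beta=\sqrt{C_0/k}$ and $\tilde\eta=(1-\tilde\beta)/2$. The second line of (3) shows that $\ell-\eta\ge(\beta/\tilde\beta)(\tilde\ell-\tilde\eta)$. Apply (8) to $\tilde\ell$.
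3. If $2\le k<C_0$, then $\kappa\le C\beta$. For any law in $\mathcal M_2$, Hölder's inequality gives $\mathbb E|U|\ge1/\sqrt3$. Cauchy–Schwarz then gives $\mathbb P[U<0]\ge(\mathbb E|U|/2)^2\ge1/12$. Hence $\Psi_k-\eta\ge(\beta/24)\,\mathbb P[rT\le1/2]$.

Since $\epsilon\le\beta^2\le\kappa$, minimizing over $r$ with (9) gives $V_k-\eta\ge c\sqrt{\epsilon\kappa}$.

For the upper bound we may assume that $\beta\sqrt k<1$, since otherwise $V_k\le V_\infty$ suffices. Put $\nu=k+2$ and $h=h_\nu$. The Gauss quadrature rules for $\gamma$ with $\nu$ and $\nu-1$ nodes belong to $\mathcal M_k$. Their nodes are the zeros of $h$ and of $h'$, all of which lie in $[-2\sqrt\nu,2\sqrt\nu]$. On that interval, the nonzero vector $(h',\sqrt\nu h)$ rotates at speed

$$\sqrt\nu\,\Big|1-\frac{thh'}{h'^2+\nu h^2}\Big|\le2\sqrt\nu.$$

Nodes of different rules are therefore at least $\pi/(4\sqrt\nu)$ apart.

Take $s=3\sqrt\nu$. For each $m>0$, the interval $\{u:|m+su|<1\}$ is shorter than this distance, so it misses all nodes of one rule. For that rule, Chebyshev's inequality gives

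$$\psi_k(m,s)\le\eta+\beta\,\mathbb P[m+sU\le-1]\le\eta+\beta\min\{1,s^2/m^2\}.$$

Thus $\Psi_k(a,s)\le\eta+2\beta s/a$ for $a>0$. Choosing $a=\sqrt{\beta s/\epsilon}$ gives $V_k-\eta\le3\sqrt{\epsilon\beta s}+\epsilon s$. Since $\epsilon s\le\beta^2s\le C\beta$, the right side is at most $C\sqrt{\epsilon\beta\sqrt k}$. ∎

*Remark 2.1.* Suppose that $P$ satisfies Assumption 1.1, that $x_1$ is standard normal, and that $\bar x$ has standard normal moments through order $2k$ conditionally on $x_1$. Then (4) gives $V(P)\ge V_k$. For $k\ge C_0/\beta^2$, it follows that $\alpha w^*$ is a global minimizer of $F_P$. Theorem 4.1 will show that the bound $V_k$ is the best possible for this class.

## 3 Spectral Certificates

In this section, we show that $V_k$ can be certified from slightly more than $d^k$ samples. Here and in Section 4, the parameters $\epsilon,\eta,k,\delta$ are fixed, and constants may depend on them.

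**Theorem 3.1.** *Let $k\ge1$ and $\delta>0$. For $n\ge d^k\log^2d$, a polynomial-time algorithm certifies $V_k-\delta$ from $n$ samples. When $\eta=0$, acceptance implies $V(P_n)\ge V_k-\delta$ with certainty.*

*Proof.* We prove the result with $9\delta$ in place of $\delta$. Choose a bounded interval $[0,t_0)$ that contains the half-normal variable $T$ with probability at least $1-\delta$. Partition it into a finite family $\mathcal I$ of intervals of length at most $\epsilon\delta$.

For $1\le j\le2k$, define the Hermite tensor

$$H_j(z)=(j!)^{-1/2}\,\mathbb E_{g\sim N(0,I_N)}(z+\mathrm ig)^{\otimes j},$$

viewed as a matrix of size $N^{\lfloor j/2\rfloor}\times N^{\lceil j/2\rceil}$. For unit $\bar w$, we have $\langle H_j(z),\bar w^{\otimes j}\rangle=h_j(\bar w^\top z)$.

Let $T_i$ and $z_i$ be the values of $T$ and $z$ at the $i$th data point. The algorithm accepts if, for all $I\in\mathcal I$ and $1\le j\le2k$,

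$$
\Big|\frac1n\sum_i\mathbf 1(T_i\in I)-\mathbb P[T\in I]\Big|\le\tau,\qquad
\Big\|\frac1n\sum_i\mathbf 1(T_i\in I)H_j(z_i)\Big\|_{\rm op}\le\tau.\tag{10}
$$

The constant $\tau>0$ is chosen below.

We first show that samples from $G$ are accepted. The first condition follows from the law of large numbers. For the second, we use [21, Theorem I], which states that independent centered $d_1\times d_2$ random matrices $S_i$ satisfy

$$
\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}\le C\sqrt{\mathsf v\log(d_1+d_2)}+C\log(d_1+d_2)\Big(\mathbb E\max_i\|S_i\|_{\rm op}^2\Big)^{1/2}.
$$

Here $\mathsf v$ is the larger of $\|\sum_i\mathbb ES_iS_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb ES_i^\top S_i\|_{\rm op}$.

Take $S_i=\mathbf 1(T_i\in I)H_j(z_i)$. The entries of $H_j(z)$ are centered and have variance at most $1$. Two entries are orthogonal unless their index tuples are rearrangements of each other. Bounding row sums therefore gives $\mathsf v\le k!\,N^kn$. Also,

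$$\|H_j(z)\|_F\le C(\|z\|^2+N)^{j/2},\qquad \mathbb E\max_i\|z_i\|^{2j}\le C(N+\log n)^j.$$

The expected operator norm in (10) is thus at most

$$C\sqrt{\frac{d^k\log d}{n}}+\frac{C(d+\log n)^k\log d}{n}=o(1).$$

Now let the features be arbitrary, and suppose that (10) holds. Fix $w=(a,s\bar w)$ with $r\le1/\epsilon$. For each $I\in\mathcal I$, choose $m_I\in\delta\mathbb Z$ with $|at-m_I|\le2\delta$ for all $t\in I$. Choose $s'\in\delta\mathbb Z_{\ge0}$ with $|s-s'|\le\delta$. Take the polynomial $q$ of Lemma 2.2(a) for $(m_I,s')$, and set

$$q_I(u)=q(u)-2\delta-\delta(1+u^2)/2.$$

For all $t\in I$ and all $u$, the Lipschitz bounds give

$$q_I(u)\le\ell(at+su),\qquad\int q_I\,d\gamma\ge\psi_k(at,s)-6\delta.$$

Only finitely many polynomials $q_I$ arise, and the list does not depend on $d$. Let $A\ge1$ bound the sum of the absolute Hermite coefficients of each one, and put $\tau=\delta/(A|\mathcal I|)$. Discarding the points with $T_i\ge t_0$ and applying (10), we find

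$$
\frac1n\sum_i\ell(m_i)\ge\sum_{I\in\mathcal I}\mathbb P[T\in I]\int q_I\,d\gamma-\delta\ge\Psi_k(a,s)-8\delta,\tag{11}
$$

where $m_i=aT_i+s\bar w^\top z_i$. When $\eta=0$, this completes the proof.

When $\eta>0$, the actual loss at the $i$th point is $L_R(\zeta_im_i)$, and (3) gives

$$L_R(\zeta_im_i)-\ell(m_i)=-\frac{\zeta_i-\beta}{4}\int_{-1}^1\operatorname{sign}(m_i-b)\,db.$$

As $(w,b)$ varies, the vector $(\operatorname{sign}(m_i-b))_{i\le n}$ takes at most $(n+1)^{d+1}$ values. By Hoeffding's inequality and a union bound, the average of these differences is at most $\delta$ in absolute value for all $w$, except with probability $2(n+1)^{d+1}e^{-cn\delta^2}=o(1)$. Together with (11), this gives $V(P_n)\ge V_k-9\delta$. ∎

## 4 Hidden Minimizers and Lower Bounds

We now show that the value $V_k$ in Theorem 3.1 cannot be raised, in two models of computation, until the sample size is nearly $d^{k+1}$.

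### 4.1 Distributions with a spurious local minimizer

**Theorem 4.1.** *Let $k\ge1$ and $\delta>0$. There is a constant $B$ and, for every $d\ge2$ and unit $v\in\mathbb R^N$, a distribution $P_v$ with the following properties.*

*(a) $P_v$ satisfies Assumption 1.1, and $dP_v/dG\le B$. The coordinate $x_1$ is standard normal, and conditionally on $x_1$, the vector $\bar x$ has standard normal moments through order $2k+1$.*

*(b) $V(P_v)\le V_k+\delta$.*

*(c) The point $\alpha w^*$ is a strict local minimizer of $F_{P_v}$, with value $V_\infty$.*

*Proof.* Let $(a_0,s_0)$ attain $V_k$. Choose $\tau>0$ small and $t_0$ large, so that

$$J=[0,\tau]\cup[1/\alpha-\tau,\,1/\alpha+\tau]\cup[t_0,\infty)$$

satisfies $\mathbb P[T\in J]\le\delta/2$. Set $\rho_t\equiv1$ for $t\in J$.

Partition the rest of $[0,\infty)$ into finitely many short intervals, and apply Lemma 2.2(b) at one point of each. By Lipschitz continuity, this gives densities $\rho_t\le B$ with respect to $\gamma$, piecewise constant in $t$, that match its moments through order $2k+1$ and satisfy

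$$\int\ell(a_0t+s_0u)\rho_t(u)\,d\gamma(u)\le\psi_k(a_0t,s_0)+\delta/2\qquad(t\notin J).$$

Define

$$\frac{dP_v}{dG}=Z_v:=\rho_T(v^\top z).\tag{12}$$

This changes only the conditional law of $v^\top z$ given $x_1$, so (a) holds. Evaluating (4) at $w=(a_0,s_0v)$ proves (b).

For (c), let $w=(a,s\bar w)$ be close to $\alpha w^*$. Then

$$F_{P_v}(w)-F_G(w)=\mathbb E_G\big[(Z_v-1)\,\ell(aT+sU)\big].$$

The integrand vanishes when $T\in J$. When $T\notin J$, the point $aT$ is at least some fixed distance $\tau'>0$ from the kinks of $\ell$. Hence

$$|\ell(aT+sU)-\ell(aT)-\ell'(aT)sU|\le2|sU|\,\mathbf 1(|sU|>\tau')\le Cs^3|U|^3.$$

Conditionally on $x_1$, the function $Z_v-1$ is orthogonal to $1$ and to $U$. It is also bounded, so $|F_{P_v}(w)-F_G(w)|\le Cs^3$. Near $\alpha w^*$, inequality (5) now gives

$$F_{P_v}(w)\ge F_G(rw^*)+cs^2-Cs^3.$$

By Lemma 2.1, the right side exceeds $V_\infty=F_{P_v}(\alpha w^*)$ for all nearby $w\ne\alpha w^*$. ∎

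*Remark 4.1.* Take $k=1$, $\eta=0$ and $\delta=\epsilon$. The features are then isotropic, centrally symmetric and absolutely continuous, and the data are separable. By Theorem 2.3 and Remark 2.1, the local minimizer $\alpha w^*$ is worse than the global minimizer by a factor of order $\epsilon^{-1/4}$.

The same point is spurious for the squared regularizer $\frac{\epsilon}{2\alpha}\|w\|^2$, which is the form treated in [14, Theorem 5.6]. It remains a strict local minimizer because $\frac{\epsilon}{2\alpha}r^2\ge\epsilon r-\epsilon\alpha/2$, with equality at $r=\alpha$. Its value is at least $V_\infty/2$. The vector $(a_0,s_0v)$ has norm $O(\epsilon^{-1/4})$, which is at most $2\alpha$ for small $\epsilon$, so its value is at most $V_1+\epsilon$.

### 4.2 Low-degree polynomials and statistical queries

Let $\mathbb P_1$ be the law of $n$ independent samples from $P_v$, where $v$ is drawn once, uniformly from the unit sphere. Let $\mathbb P_0=G^{\otimes n}$. The law of large numbers, applied at $(a_0,s_0v)$, shows that $V(P_n)<V_k+2\delta$ with probability $1-o(1)$ under $\mathbb P_1$. Any algorithm that certifies $V_k+2\delta$ must therefore distinguish $\mathbb P_1$ from $\mathbb P_0$.

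A *statistical query algorithm with sample size $n$* adaptively submits functions $f(x,y)$ and receives their expectations up to an adversarial error of $n^{-1/2}$. We allow every query with $\mathbb E_Gf^2\le1$. This includes all $[-1,1]$-valued functions and each coordinate of the gradient of the ramp loss.

**Theorem 4.2.** *Let $n=\lceil d^p\rceil$ with $0<p<k+1$. Fix $0<\lambda<1-p/(k+1)$, and put $D=\lceil d^\lambda\rceil$.*

*(a) Let $f\in L^2(\mathbb P_0)$ be a polynomial of total degree at most $D$ in the $n$ vectors $\bar x$, whose coefficients may depend arbitrarily on the first coordinates and labels. Uniformly over such $f$,*

$$|\mathbb E_{\mathbb P_1}f-\mathbb E_{\mathbb P_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}f}.$$

*(b) Run a statistical query algorithm that makes at most $e^D$ queries, answering each with its exact expectation under $G$. With probability $1-o(1)$ over $v$ and the algorithm's randomness, all the answers are valid for $P_v$.*

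*Proof.* Expand $\rho_t=\sum_jb_j(t)h_j$, and let $c_j=\mathbb E\,b_j(T)^2$. Then $c_0=1$, $c_1=\cdots=c_{2k+1}=0$, and $\sum_jc_j\le B$. We use two standard facts. For unit vectors $v,v'$,

$$\mathbb E_G\big[h_i(v^\top z)h_j(v'^\top z)\big]=\mathbf 1(i=j)\,(v^\top v')^j.\tag{13}$$

For independent uniform $v,v'$ and every integer $j\ge1$,

$$0\le\mathbb E(v^\top v')^j\le(j/N)^{j/2}.\tag{14}$$

Our choice of $\lambda$ ensures that $\varrho:=nB(D/N)^{k+1}\to0$.

For (a), project $d\mathbb P_1/d\mathbb P_0-1$ onto the stated space of polynomials. By (12) and (13), the squared norm of the projection is

$$\sum_{0<j_1+\cdots+j_n\le D}c_{j_1}\cdots c_{j_n}\,\mathbb E(v^\top v')^{j_1+\cdots+j_n}.$$

A nonzero term with exactly $i$ positive indices has total degree at least $(2k+2)i$. By (14), such terms sum to at most $\binom niB^i(D/N)^{(k+1)i}$. The squared norm is thus at most $e^\varrho-1=o(1)$, and Cauchy–Schwarz proves (a).

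For (b), take inner products in $L^2(G)$. By (13),

$$|\langle Z_v-1,Z_{v'}-1\rangle|\le B(v^\top v')^{2k+2}.$$

For any query $f$, Cauchy–Schwarz and (14) give

$$
\begin{aligned}
\mathbb E_v\langle f,Z_v-1\rangle^{2D}
&=\big\langle f^{\otimes2D},\,\mathbb E_v(Z_v-1)^{\otimes2D}\big\rangle\\
&\le\big(\mathbb E_{v,v'}\langle Z_v-1,Z_{v'}-1\rangle^{2D}\big)^{1/2}\\
&\le B^D\big((4k+4)D/N\big)^{(k+1)D}.
\end{aligned}
$$

Markov's inequality now yields

$$\mathbb P_v\big[\,|\mathbb E_{P_v}f-\mathbb E_Gf|>n^{-1/2}\big]\le(C\varrho)^D,\tag{15}$$

where the probability is over $v$. The queries made in the run described in (b) do not depend on $v$. A union bound completes the proof. ∎

In this model, a gradient method can follow exactly the same trajectories on $P_v$ as on $G$, from $\exp(d^{\Omega(1)})$ starting points. Agreement among restarts therefore cannot exclude the gap in Remark 4.1. Enlarging the class of classifiers does not remove that gap either.

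**Theorem 4.3.** *Suppose that the algorithm in Theorem 4.2(b) outputs a continuous classifier $f$. With probability $1-o(1)$,*

$$R_{P_v}(f)\ge\eta+c\min\{\beta,\sqrt\epsilon\}-o(1),$$

*where $c$ is absolute. If $f$ is linear, then $R_{P_v}(f)\ge V_\infty-o(1)$.*

*Proof.* The output $f$ is independent of $v$. Apply (15) to the $d$ functions $(1-t_i\operatorname{dist}_f)_+$ with $t_i=i/(d\epsilon)$, for $1\le i\le d$. The infimum in (1) may be restricted to $t\le1/\epsilon$, and the expectation there is nonincreasing in $t$. Rounding $t$ up to the next $t_i$ gives

$$R_{P_v}(f)\ge R_G(f)-1/d-n^{-1/2}$$

with probability $1-o(1)$. This proves the claim for linear $f$.

It remains to bound $R_G(f)$ for general $f$. Fix $t>0$ in (1). At each $x$, at least one label has loss $1$, so the conditional expected loss is at least $\eta$. Now fix $\bar x$, and consider the segment $|x_1|\le1$.

If $f$ has no zero on this segment, its sign is constant there. The conditional expected loss is then at least $\eta+\beta$ on half of the segment.

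If $f$ has a zero, both labels have loss at least $1/2$ within distance $1/(2t)$ of it. The conditional expected loss is then at least $\eta+1/4$ on a subinterval of length $\min\{1,1/(2t)\}$.

Integrating over $x$, we obtain

$$R_G(f)\ge\eta+\inf_{t>0}\Big\{\epsilon t+\varphi(1)\min\Big\{\beta,\frac14,\frac1{8t}\Big\}\Big\}\ge\eta+c\min\{\beta,\sqrt\epsilon\}.\qquad∎$$

## 5 Label Flipping and Hardness for Polynomial-Time Algorithms

Theorem 2.5 suggests that, as $\beta\to0$, no polynomial sample size suffices to certify an excess error much above $\sqrt{\epsilon\beta}$, although the true excess has order $\sqrt\epsilon$. In this section, we confirm this by a reduction.

We use the continuous learning with errors (CLWE) problem in dimension $M$. The input is polynomially many independent pairs $(g,\xi)\in\mathbb R^M\times\mathbb R/\mathbb Z$ with $g\sim N(0,I_M)$. In the null case, $\xi$ is uniform and independent of $g$. In the planted case,

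$$\xi=\sqrt M\,v^\top g+e\pmod1,\qquad e\sim N(0,M^{-2}),$$

where the uniform unit vector $v$ is common to all pairs. Bruna et al. [5] prove that a polynomial-time distinguisher for these cases yields a polynomial-time quantum algorithm for the gap shortest vector problem (GapSVP), with a polynomial approximation factor, on every lattice. As is customary for such reductions, we work with real-valued samples.

**Theorem 5.1.** *Fix $b>0$, $b'\ge2b$, $p\ge b+b'$ and $\delta\in(0,1)$. Let $\beta=d^{-b}$ and $\epsilon=d^{-b'}$. If a polynomial-time algorithm certifies the bound*

$$\eta+\sqrt{\epsilon\beta^{1-\delta}}$$

*from $n=\lceil d^p\rceil$ samples, then GapSVP with a polynomial approximation factor can be solved in quantum polynomial time.*

*Proof.* Given $M$, put $d=\lceil M^{1/\lambda}\rceil$ with $\lambda=\min\{1/2,b\delta\}$. Then $\sqrt M\le\beta^{-\delta/2}$. Set

$$A=\big(\beta\sqrt M/\epsilon\big)^{1/2},$$

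and note that $A\ge\beta^{-1/2}\ge\sqrt M$.

Convert each pair $(g,\xi)$ into a labelled point as follows. Draw $x_1$ from the set $(\mathbb Z+\frac12-\xi)/A$, with probabilities proportional to $\varphi(x_1)$. Form $\bar x$ by appending independent standard normal coordinates to $g$. Finally, generate $y$ as in Assumption 1.1.

The law used for $x_1$ is the conditional law of a standard normal variable $X$ given $AX\equiv\frac12-\xi\pmod1$. The Fourier series of the wrapped normal density shows that $AX\bmod1$ is within $e^{-\Omega(A^2)}$ of uniform in total variation. In the null case, the resulting training set is therefore within $o(1)$ of $G^{\otimes n}$, and it is accepted with probability $1-o(1)$.

In the planted case, take $w=4(A,\sqrt M\,v,0)$. Then

$$w^\top x\in4\big(\mathbb Z+\tfrac12-e\big),$$

so $|w^\top x|\ge1$ unless $|e|>1/4$, which has probability $e^{-\Omega(M^2)}$.

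The signs of $w^\top x$ and $x_1$ can differ only if $|Ax_1|\le\sqrt M\,|v^\top g|$. Given $(g,\xi)$, the possible values of $Ax_1$ are spaced one apart, and each has probability at most $C/A$. The signs thus differ with probability at most $C\sqrt M/A$. By (3), the population objective at $w$ is at most

$$
\eta+4\epsilon(A+\sqrt M)+\frac{C\beta\sqrt M}{A}+e^{-\Omega(M^2)}\le\eta+C\sqrt{\epsilon\beta^{1-\delta/2}}
$$

for large $M$. The empirical objective at $w$ has standard deviation at most $n^{-1/2}\le\sqrt{\epsilon\beta}$.

By Chebyshev's inequality, $V(P_n)<\eta+\sqrt{\epsilon\beta^{1-\delta}}$ with probability $1-o(1)$. The labels obey Assumption 1.1, so the certifier rejects with probability $1-o(1)$. It therefore solves CLWE. ∎
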